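# Beyond the Fill Distance: Superconvergence and Saturation of the Discrete Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete modulus of continuity (DMOC) approximates the modulus of continuity of a function by comparing pairs of samples. For Lipschitz functions and $N$ sites in dimension $d$, its known error bounds have order $N^{-1/d}$. We determine how far smoothness can improve this rate, for the Euclidean metric and $C^s$ functions, $s>1$, supported in a convex body. For the best choice of sites, the worst-case error over all scales has exact order $N^{-\kappa}$, where

$$\kappa=\min\Big\{\frac{4s}{(d+1)s+3d-1},\ \frac{4}{2d+1}\Big\}.$$

Thus the DMOC can converge faster than the fill distance, but its rate saturates at the smoothness $s=3-1/d$. An explicit construction attains the rate without logarithmic loss. For $d\ge2$, saturation persists if only one scale is of interest and the sites are tailored to it. This lower bound comes from the curvature of the sphere, and we show that it is sharp for $s\le 2-1/d$. Finally, the minibatch DMOC with batch size $C$ has worst-case error at least of order $(NC)^{-\kappa/2}$ on every data set.

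## 1 Introduction

The sensitivity of a neural network depends on the size of the perturbation it is exposed to. The modulus of continuity (MOC) $\omega(f,t)$ records this dependence for every size $t$. Dölz et al. [2026] propose its sample version, the discrete modulus of continuity (DMOC), as a black-box measure of robustness. Building on Dölz and Multerer [2025], they show that the error of the DMOC on an $r/2$-net is at most $3\omega(f,r)$ for $t\ge r$ [Dölz et al., 2026, Theorem 2.3]. They also introduce a minibatch algorithm which replaces the quadratic cost by $\mathcal O(NC)$. Moduli of smoothness were related to discrete data earlier by Ditzian [1987].

For a nonconstant function on a $d$-dimensional convex domain, this bound is never better than $N^{-1/d}$, however smooth the function is. There are two reasons to expect more. A smooth function changes little near a maximizer, and $N$ sites provide about $N^2$ pairs. The second effect is familiar from maxima of a fixed kernel over random pairs [Lao and Mayer, 2008]. On the other hand, the DMOC at scale $t$ discards every pair that is longer than $t$, while a pair that is too short incurs a first-order loss. To our knowledge, the rate that results from these competing effects has not been determined.

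We determine it for the Euclidean metric and for $C^s$ functions, $s>1$, that vanish outside the domain. The lower bounds hold a fortiori without the support condition. Our contributions are:

**Optimal rates:** We find the exact order of the smallest worst-case error, both over all scales and over all scales above a fixed one. Both rates beat $N^{-1/d}$, and neither exceeds $N^{-4/(2d+1)}$.

**A lower bound at a single scale:** If $t$ is known in advance, one may try to place many pairs at distance exactly $t$, and counting pairs no longer gives a useful bound. For $d\ge2$ we show that the rate still saturates. For $s\le2-1/d$, tailoring the sites to $t$ gains at most a constant factor.

**Explicit sites:** A union of $2d$ perturbed grids attains the optimal rates.

**Limits of minibatching:** In terms of worst-case rates, the minibatch algorithm makes no better use of $N$ sites than the exact algorithm makes of $\sqrt{NC}$ well-chosen ones.

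Several tools are classical. The construction combines difference bases [Rédei and Rényi, 1949] with digit reversal [van der Corput, 1935]. The lower bounds use fooling functions, see Krieg and Ullrich [2026] for a survey. At a single scale we adapt the energy estimate of Falconer [1985]. It has been used to count approximate unit distances under separation or non-concentration assumptions [Iosevich et al., 2009, Oberlin and Oberlin, 2015]. We need a version that allows arbitrary clustering inside small cubes.

Section 2 states the results and describes the construction. Section 3 compares the rates and examines the assumptions. The proofs are collected in Appendix A.

## 2 Methodology

### 2.1 Setting

Let $D\subset[0,1]^d$ be convex and compact, with nonempty interior and diameter $T_D\le1$. We write $|\cdot|$ for the Euclidean norm and $B_r(x)$ for closed balls. For a set $X_N$ of at most $N$ sites, the MOC and the DMOC are

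$$\omega(f,t):=\max_{\substack{x,x'\in D\\|x-x'|\le t}}|f(x')-f(x)|,\qquad \omega_N(f,t):=\max_{\substack{a,a'\in X_N\\|a-a'|\le t}}|f(a')-f(a)|.$$

For $k<s\le k+1$ with $k\in\mathbb N_0$, let $|f|_{C^s}$ be the largest $(s-k)$-Hölder constant of the derivatives of order $k$. Let $\|f\|_{C^s}$ be the maximum of $|f|_{C^s}$ and the supremum norms of the derivatives of order at most $k$. Throughout, $s>1$ and

$$\mathcal F_s:=\{f\colon\mathbb R^d\to\mathbb R:\ \|f\|_{C^s}\le1,\ f=0\text{ outside }D\}.$$

For a set of scales $\mathcal G\subset(0,T_D]$, the *optimal error* is

$$\mathcal E_s(N,\mathcal G):=\inf_{X_N\subset D}\ \sup_{f\in\mathcal F_s}\ \sup_{t\in\mathcal G}\big(\omega(f,t)-\omega_N(f,t)\big).$$

Constants in $\lesssim$, $\gtrsim$, $\sim$ and $\mathcal O$ may depend on $d$, $s$, $D$ and, where it occurs, a fixed scale $t_0\in(0,T_D)$.

**Remark 2.1.** *The projection onto $D$ is nonexpansive and preserves the values of every $f\in\mathcal F_s$. Hence $\omega(f,t)$ is also the maximum over all pairs in $\mathbb R^d$ at distance at most $t$. Moreover, projecting the sites does not decrease the DMOC, so we may allow sites outside $D$.*

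### 2.2 Optimal rates

We set

$$\sigma:=\min\{s,2\},\qquad \lambda:=\frac{4s}{(d+1)s+3d-1},\qquad \mu:=\frac{2\sigma}{2d-1+\sigma},\qquad\kappa:=\min\{\lambda,\mu\}.$$

There holds $\kappa=\lambda$ for $s\le3-1/d$ and $\kappa=4/(2d+1)$ for $s\ge3-1/d$. Moreover, $1/d<\kappa\le\mu<s/d$.

**Theorem 2.2.** *Let $d\ge1$, $s>1$ and $0<t_0<T_D$. Then, there holds*

$$\mathcal E_s\big(N,(0,T_D]\big)\sim N^{-\kappa}\qquad\text{and}\qquad\mathcal E_s\big(N,[t_0,T_D]\big)\sim N^{-\mu}.$$

The two exponents in $\kappa$ come from different scales. To reach accuracy $\varepsilon$ at scales of order one, a pair must be correct up to $\varepsilon^{1/\sigma}$ in $2d-1$ coordinates and up to $\varepsilon$ in its length. This gives $\mu$. The exponent $\lambda$ comes from scales near $\varepsilon^{1/s}$, where a small bump on a linear slope forces every small ball to contain many difference vectors. As an illustration, for $d=1$ and any $s\ge2$ the optimal error has order $N^{-4/3}$.

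The next theorem concerns one prescribed scale, such as the radius of an adversarial attack.

**Theorem 2.3.** *Let $d\ge2$, $s>1$ and $0<t_0<T_D$. Then, there holds*

$$N^{-\mu'}\lesssim\mathcal E_s\big(N,\{t_0\}\big)\lesssim N^{-\mu},\qquad\text{where }\ \mu':=\frac{2\sigma}{2d-1+\min\{s,2-1/d\}}.$$

*In particular, $\mathcal E_s(N,\{t_0\})\sim N^{-2s/(2d-1+s)}$ for $s\le2-1/d$, and $\mathcal E_s(N,\{t_0\})\gtrsim N^{-4/(2d+1-1/d)}$ for every $s>1$.*

The upper bounds in both theorems extend to maps $f$ into Euclidean $\mathbb R^{n}$ with $e\cdot f\in\mathcal F_s$ for all unit vectors $e$. Indeed, the MOC and the DMOC of $f$ are the maxima over $e$ of those of $e\cdot f$.

### 2.3 Construction of the data sites

For $d\ge2$, fix a bijection

$$\pi\colon\{0,\dots,2^{d-1}-1\}^d\to\{0,\dots,2^d-1\}^{d-1}\quad\text{with }\pi(0)=0.$$

Expand $k\in\mathbb N_0^d$ componentwise in base $2^{d-1}$ as $k=\sum_{i\ge0}k^{(i)}2^{(d-1)i}$, and set

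$$\theta(k):=\sum_{i\ge0}\pi\big(k^{(i)}\big)\,2^{-d(i+1)}\in[0,1)^{d-1}.$$

Let $\theta_j(k)\in[0,1)^d$ arise from $\theta(k)$ by inserting a zero at position $j$. For $d=1$, set $\theta_1:=0$. We denote the coordinate vectors by $e_j$.

**Algorithm 1** Construction of the sites

**Input:** Accuracy $\varepsilon$ and mesh width $h$ with $0<\varepsilon\le h\le1$.
**Output:** Sites $X(h,\varepsilon)$.

1: Set $m:=\lceil\sqrt{h/\varepsilon}\,\rceil$
2: **for** $j=1,\dots,d$ **do**
3: $\quad$ Set $A_j:=\{h(k+\theta_j(k))-\alpha hm^{-2}e_j:\ k\in\mathbb N_0^d,\ \alpha=0,\dots,m-1\}$
4: $\quad$ Set $A_j':=\{hk'+\beta hm^{-1}e_j:\ k'\in\mathbb Z^d,\ \beta=0,\dots,m-1\}$
5: **end for**
6: Set $X(h,\varepsilon):=[-2,4]^d\cap\bigcup_j(A_j\cup A_j')$

The offsets $\alpha,\beta$ tune the length of a difference vector. The perturbation $\theta_j$ tunes its direction, and does so more precisely the farther the pair is allowed to move. This allows one set to serve all scales. The number of sites is

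$$\#X(h,\varepsilon)\lesssim mh^{-d}\lesssim(\varepsilon h^{2d-1})^{-1/2}.\tag{1}$$

### 2.4 Minibatch evaluation

The minibatch algorithm [Dölz et al., 2026, Algorithm 2] shuffles $N$ sites uniformly and forms $\lfloor N/C\rfloor$ batches of size $C$. Its output $\widehat\omega_N(f,t)$ is the largest DMOC of a batch. The case $C=N$ is the exact DMOC.

**Theorem 2.4.** *Let $d\ge1$, $s>1$ and $2\le C\le N$.*

*(a) Let the sites be arbitrary fixed points, or independent samples from an arbitrary distribution. Then, there are nonrandom $f\in\mathcal F_s$ and $t\in(0,T_D]$ such that, with probability at least $1/2$,*

$$\omega(f,t)-\widehat\omega_N(f,t)\gtrsim(NC)^{-\kappa/2}.$$

*(b) Let the sites be independent samples from a density that is at least $c_0>0$ on an open set $U\supset D$. Then, for each $f\in\mathcal F_s$, with probability at least $1-1/N$,*

$$\sup_{0<t\le T_D}\big(\omega(f,t)-\widehat\omega_N(f,t)\big)\lesssim\Big(\frac{\log^2N}{NC}\Big)^{\kappa/2},$$

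*where the constant also depends on $c_0$ and $U$.*

For $C=N$, such random sites are therefore optimal up to logarithms, without knowledge of $s$. The theorem also shows that running the exact algorithm on only $\lfloor\sqrt{NC}\rfloor$ of them gives the minibatch rate up to logarithms, at the same order of cost. This differs from averages over pairs, where sampling pairs from the full data set is better than subsampling the data [Clémençon et al., 2016].

## 3 Examples

### 3.1 Comparison of rates

Table 1 lists the exponents in low dimensions. Its last row refers to the MOC of a piecewise polynomial interpolant $g$ on a grid. This estimator has error $\mathcal O(N^{-s/d})$, because $|\omega(f,t)-\omega(g,t)|\le2\|f-g\|_\infty$. By Theorem 2.2, no choice of sites lets the DMOC match it over all scales.

Table 1: Exponents of $1/N$ in the worst-case error on $\mathcal F_s$. An interval indicates the gap in Theorem 2.3.

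| $(d,s)$ | $(2,3/2)$ | $(2,2)$ | $(2,3)$ | $(3,3/2)$ | $(3,2)$ | $(3,3)$ |
|---|---|---|---|---|---|---|
| Fill distance bound | 1/2 | 1/2 | 1/2 | 1/3 | 1/3 | 1/3 |
| DMOC, all scales | 12/19 | 8/11 | 4/5 | 3/7 | 1/2 | 4/7 |
| DMOC, $t\ge t_0$ | 2/3 | 4/5 | 4/5 | 6/13 | 4/7 | 4/7 |
| DMOC, $t=t_0$ | 2/3 | [4/5, 8/9] | [4/5, 8/9] | 6/13 | [4/7, 3/5] | [4/7, 3/5] |
| Interpolation | 3/4 | 1 | 3/2 | 1/2 | 2/3 | 1 |

### 3.2 Quasi-uniform sites

The DMOC vanishes below the separation distance $q_N$. By subadditivity, a fixed nonconstant $f$ satisfies $\omega(f,t)\gtrsim t$ on $(0,T_D]$. The error over all scales is thus at least of order $q_N$. In particular, quasi-uniform sites cannot beat $N^{-1/d}$.

### 3.3 The maximum norm

Theorem 2.3 depends on the metric. Let $D$ be an axis-parallel cube, measure distances in the maximum norm, and use the grid $h\mathbb Z^d$ near $D$, with $t_0/h\in\mathbb N$. Remark 2.1 still applies. A maximizing pair $(x,x')$ at scale $t_0$ satisfies $\nabla f(x)=\nabla f(x')$, and the $i$-th component of this gradient vanishes unless $|x_i'-x_i|=t_0$.

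Round both points down to the grid. Their distance stays at most $t_0$, and every coordinate difference equal to $\pm t_0$ is preserved. The first-order terms cancel, so the error is $\mathcal O(h^\sigma)=\mathcal O(N^{-\sigma/d})$. For $d\ge2$, this is below the Euclidean lower bound.

### 3.4 The boundary

The upper bounds need a condition at the boundary. For $f(x)=x-x^2/4$ on $[0,1]$, there holds $\omega(f,t)=f(t)$. A pair $(a,a+\ell)$ with $\ell\le t$ falls short of this value by

$$f(t)-f(\ell)+a\ell/2\ge(t-\ell+a\ell)/2.$$

An error $\varepsilon\le1/8$ at $t\ge1/2$ therefore requires a site within $8\varepsilon$ of $t$. Hence the error on $[1/2,1]$ is at least of order $1/N$.

## 4 Conclusion

For smooth functions supported in the domain, the accuracy of the DMOC is governed by how well the pairs of sites are distributed, and it can be much better than the fill distance suggests. Theorem 2.2 identifies the optimal rate over all scales and its saturation at $s=3-1/d$. Theorem 2.3 shows that, for $d\ge2$, prescribing the scale does not remove saturation. Theorem 2.4 assigns the minibatch algorithm the effective sample size $\sqrt{NC}$, up to logarithms.

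Two questions remain open. First, the bounds of Theorem 2.3 do not match for $s>2-1/d$. The energy estimate behind the lower bound is sharp for some curved norms [Iosevich and Senger, 2016]. The recent power saving for planar unit distances [OpenAI, 2026] concerns exact distances, whereas approximate ones are needed here. Second, we have not determined the optimal rates without the support condition. Section 3.4 shows that they can be slower.

## References

S. Clémençon, I. Colin, and A. Bellet. Scaling-up empirical risk minimization: optimization of incomplete U-statistics. *J. Mach. Learn. Res.*, 17, 2016.

Z. Ditzian. Moduli of smoothness using discrete data. *J. Approx. Theory*, 49, 1987.

J. Dölz and M. Multerer. Data-intrinsic approximation in metric spaces. arXiv:2510.13496, 2025.

J. Dölz, M. Multerer, and M. Palma. Beyond Lipschitz: data-driven robustness via discrete modulus of continuity. arXiv:2605.28729, 2026.

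K. Falconer. On the Hausdorff dimensions of distance sets. *Mathematika*, 32, 1985.

A. Iosevich, H. Jorati, and I. Łaba. Geometric incidence theorems via Fourier analysis. *Trans. Amer. Math. Soc.*, 361, 2009.

A. Iosevich and S. Senger. Sharpness of Falconer's $\frac{d+1}2$ estimate. *Ann. Acad. Sci. Fenn. Math.*, 41, 2016. See also arXiv:1006.1397.

D. Krieg and M. Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, 2026.

W. Lao and M. Mayer. U-max-statistics. *J. Multivariate Anal.*, 99, 2008.

P. Mattila. *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press, 2015.

D. Oberlin and R. Oberlin. Unit distance problems. *Amer. J. Math.*, 137, 2015.

OpenAI. A power saving for planar unit distances. Preprint, github.com/openai/math, 2026.

L. Rédei and A. Rényi. On the representation of the numbers $1,2,\dots,N$ by means of differences. *Mat. Sbornik*, 24, 1949.

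J. G. van der Corput. Verteilungsfunktionen. *Proc. Akad. Wet. Amsterdam*, 38, 1935.

# Appendices

## A Technical Proofs

Throughout, $\varepsilon>0$ is smaller than a constant depending only on the fixed parameters. We use that $\mathcal F_s$ lies in a constant multiple of $\mathcal F_{s'}$ for $s'\le s$.

### A.1 Upper bounds

Since $\kappa$ and $\mu$ are constant for $s\ge3$, we assume $1<s\le3$ in this subsection. For $\tau\in[\varepsilon,1]$, define the tolerances

$$\delta(\tau):=\begin{cases}(\varepsilon/\tau)^{1/(s-1)},&\tau\le\varepsilon^{1/s},\\(\varepsilon\tau^{\sigma-s})^{1/\sigma},&\tau\ge\varepsilon^{1/s},\end{cases}\qquad w(\tau):=\min\big\{\delta(\tau),\sqrt{\varepsilon\tau}\big\}.$$

They satisfy $\varepsilon\le w\le\delta\le1$. We claim that

$$w\delta^{\sigma-1}\le\varepsilon\qquad\text{and}\qquad V(\tau):=\varepsilon\delta^dw^{d-1}\ge\varepsilon^{2/\kappa}.\tag{2}$$

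There are three cases.

- Let $\tau\le\varepsilon^{1/s}$. Then $w=\sqrt{\varepsilon\tau}$, and $\delta^{\sigma-1}\le\sqrt{\varepsilon/\tau}$ because $(\sigma-1)/(s-1)\ge1/2$. Moreover, $V$ is a multiple of $\tau^{(d-1)/2-d/(s-1)}$, so it decreases to $V(\varepsilon^{1/s})=\varepsilon^{2/\lambda}$.
- Let $\tau\ge\varepsilon^{1/s}$ and $s\le2$. Then $w\delta^{s-1}\le\delta^s=\varepsilon$, and $V$ is nondecreasing.
- Let $\tau\ge\varepsilon^{1/s}$ and $s>2$. Then $w=\sqrt{\varepsilon\tau}$ and $w\delta=\varepsilon\tau^{(3-s)/2}\le\varepsilon$. Here $V$ is a multiple of a power of $\tau$, with endpoint values $\varepsilon^{2/\lambda}$ and $V(1)=\varepsilon^{2/\mu}$.

For a pair $(x,x')\in D\times D$, write $v:=x'-x=\tau u$ with $\tau=|v|$ and $|u|=1$. We call the pair *extremal* if $f(x')-f(x)=\omega(f,\tau)$. For every $t$, a suitably ordered maximizing pair is extremal, with $\tau\le t$ and $\omega(f,\tau)=\omega(f,t)$.

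For $\tau\ge\varepsilon$, we say that $(a,a')$ *shadows* $(x,x')$ if, with $y:=a'-a-v$,

$$|a'-a|\le\tau,\qquad|a-x|\lesssim\delta(\tau),\qquad|y|\lesssim w(\tau),\qquad|u\cdot y|\lesssim\varepsilon.$$

**Lemma A.1.** *If $(a,a')$ shadows an extremal pair of $f\in\mathcal F_s$, then $\omega(f,\tau)-\big(f(a')-f(a)\big)\lesssim\varepsilon$.*

*Proof.* With $G(z):=f(z+v)-f(z)$, we split

$$\omega(f,\tau)-\big(f(a')-f(a)\big)=\underbrace{G(x)-G(a)}_{=:(\spadesuit)}+\underbrace{f(a+v)-f(a+v+y)}_{=:(\clubsuit)}.$$

By Remark 2.1, $x$ maximizes $G$ on $\mathbb R^d$, so $\nabla G(x)=0$. Hence $(\spadesuit)\lesssim|G|_{C^\gamma}\delta^\gamma$ for $0<\gamma\le\sigma$.

The identity $G(z)=\tau\int_0^1u\cdot\nabla f(z+\xi v)\,d\xi$ gives $|G|_{C^{s-1}}\lesssim\tau$. We also have $|G|_{C^\sigma}\lesssim\tau^{s-\sigma}$. This is immediate for $s\le2$, and for $s>2$ the second derivatives of $G$ are bounded by $\tau^{s-2}$. Therefore,

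$$(\spadesuit)\lesssim\min\{\tau\delta^{s-1},\tau^{s-\sigma}\delta^\sigma\}\le\varepsilon.$$

Since $x'$ maximizes $f$ on $B_\tau(x)$, the gradient $\nabla f(x')$ is a multiple of $u$. The segment from $a+v$ to $a'$ lies within $\mathcal O(\delta)$ of $x'$. Thus (2) yields $|(\clubsuit)|\lesssim|u\cdot y|+|y|\delta^{\sigma-1}\lesssim\varepsilon$. □

**Lemma A.2.** *There is $K=K(d)\ge1$ such that every pair in $D\times D$ with $\tau\ge K^2\varepsilon$ and $\delta(\tau)^dw(\tau)^{d-1}\ge h^{2d-1}$ is shadowed by a pair from $X(h,\varepsilon)$.*

*Proof.* The hypothesis and $w\le\delta$ imply $h\le\delta$. Choose $j$ with $|u_j|\ge d^{-1/2}$. We select $a\in A_j$ and $a'\in A_j'$ in two steps.

We first fix the coordinates $y_i$ with $i\ne j$. For $d=1$ there are none, and we take $k=\lfloor x/h\rfloor$. For $d\ge2$, let $n\ge0$ be maximal with $2^{(d-1)n}h\le\delta$. Then

$$h2^{-dn}\le2^dh(h/\delta)^{d/(d-1)}\le2^dw.$$

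Consider all $k$ whose digit vectors $k^{(i)}$, $i\ge n$, agree with those of $\lfloor x/h\rfloor$. They satisfy $\|hk-x\|_\infty\le\delta$. As $\pi$ is a bijection, the first $n$ digits in base $2^d$ of all components of $\theta(k)$ can be prescribed freely. We choose $k$ such that, for each $i\neq j$, the $i$-th component of $\theta_j(k)$ is within $2^{-dn}$ of the fractional part of $-v_i/h$. Suitable integers $k_i'$ then give $|y_i|\le2^dw$ for all $i\ne j$.

Next, as $k_j'$, $\alpha$ and $\beta$ vary, the difference

$$a_j'-a_j=h(k_j'-k_j)+\beta hm^{-1}+\alpha hm^{-2}$$

runs through all integer multiples of $hm^{-2}\le\varepsilon$. For any $K\ge1$, we can thus arrange

$$-(K+1)\varepsilon\le u\cdot y\le-K\varepsilon.$$

Since $|u_j|\ge d^{-1/2}$, it follows that $|y|\le c_d(w+K\varepsilon)$, with $c_d\ge1$ independent of $K$.

Set $K:=2c_d^2$. Both $w$ and $K\varepsilon$ are at most $\sqrt{\varepsilon\tau}$, so $|y|^2\le2K\varepsilon\tau$ and

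$$|a'-a|^2=\tau^2+2\tau\,u\cdot y+|y|^2\le\tau^2.$$

The remaining shadowing conditions follow from $h\le\delta$ and $\varepsilon\le w$. Finally, $a\in[-1,3]^d$ and hence $a'\in[-2,4]^d$. □

**Proof of the upper bounds in Theorems 2.2 and 2.3.**

*Proof.* For all scales, define $h$ by $\varepsilon h^{2d-1}=\varepsilon^{2/\kappa}$. Since $1/d<\kappa<2$, there holds $\varepsilon\le h\le1$. By (1), we use $\mathcal O(\varepsilon^{-1/\kappa})$ sites. Given $f$ and $t$, take an extremal maximizing pair. If $\tau<K^2\varepsilon$, then $\omega(f,t)\lesssim\varepsilon$. Otherwise, (2) and Lemmas A.1 and A.2 show that the error is $\mathcal O(\varepsilon)$.

For $t\ge t_0$, we may assume $s\le2$, as $\mu$ depends only on $\sigma$. Take $h:=\varepsilon^{1/s}\sqrt{t_0/2}$, which gives $\mathcal O(\varepsilon^{-1/\mu})$ sites. If $\tau\ge t_0/2$, then $\delta\ge w\ge h$ and both lemmas apply. If $\tau<t_0/2$, the distance constraint is inactive, so $\nabla f(x)=\nabla f(x')=0$. The points of $h\mathbb Z^d$ nearest to $x$ and $x'$ are then sites at distance at most $t$, and they lose only $\mathcal O(h^s)=\mathcal O(\varepsilon)$. □

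**Proof of Theorem 2.4(b).**

*Proof.* We may assume that $N$ is large. Let $L:=\Lambda\log N$ with a large constant $\Lambda$. Define $\varepsilon$ and $n$ by

$$\varepsilon^{2/\kappa}=\frac{L^2}{NC},\qquad n:=\Big\lfloor\tfrac12\min\{C,N/L\}\Big\rfloor.$$

Then $n\ge1$ and $n\gtrsim C/L$. There are at least $N/(8n)$ disjoint groups of $2n$ sites, each contained in one batch.

Fix an extremal pair with $\tau\ge5\varepsilon$. Let $P$ be an open box centered at zero, with side $\varepsilon/2$ along $u$ and sides $w/\sqrt{2d}$ orthogonal to $u$. If $a\in z+P$ and $a'\in z+v-\varepsilon u+P$, then

$$-\tfrac32\varepsilon\le u\cdot y\le-\tfrac12\varepsilon,\qquad|y|^2\le\tfrac94\varepsilon^2+\tfrac12w^2\le\varepsilon\tau.$$

Hence $(a,a')$ shadows $(x,x')$ whenever $|z-x|\le\delta$.

Choose $M\ge1$ disjoint boxes $z_l+P$ with $M\gtrsim\delta^d/\operatorname{vol}(P)$ and $|z_l-x|\le c\delta$. For a small constant $c$, these boxes and their partners $z_l+v-\varepsilon u+P$ lie in $U$. Shrink each of them to a set of probability exactly $p:=\min\{c_0\operatorname{vol}(P),1/n\}$.

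For one group, let $E_l$ be the event that its first half hits the $l$-th box and its second half hits the partner. Then

$$\tfrac14(np)^2\le\mathbb P(E_l)\le(np)^2,\qquad\mathbb P(E_l\cap E_{l'})\le(np)^4\quad\text{for }l\ne l'.$$

The second moment inequality and (2) give

$$\mathbb P\Big(\bigcup_lE_l\Big)\gtrsim\min\{1,M(np)^2\}\gtrsim\min\{1,n^2\varepsilon^{2/\kappa}\}.$$

The groups are independent. The probability that none contains a shadowing pair is therefore at most

$$\exp\big(-c'\min\{N/n,\,Nn\varepsilon^{2/\kappa}\}\big)\le\exp(-c''L)\le N^{-3}$$

for large $\Lambda$.

Apply this to one extremal maximizing pair for each $t\in\varepsilon\mathbb N\cap(0,1]$. There are at most $N^2$ such scales, and those with $\tau<5\varepsilon$ have $\omega(f,t)\lesssim\varepsilon$. By Lemma A.1, with probability at least $1-1/N$ the error is $\mathcal O(\varepsilon)$ at all of them. This extends to all $t$, since $\omega(f,\cdot)$ is Lipschitz continuous and $\widehat\omega_N(f,\cdot)$ is nondecreasing. □

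### A.2 Lower bounds for a range of scales

Now $s>1$ is arbitrary. We call $(a,a')$ *accurate* for $(g,t)$ if $|a'-a|\le t$ and $g(a')-g(a)>\omega(g,t)-\varepsilon$. We call $g$ *admissible* if it vanishes outside $D$ and $\|g\|_{C^s}\lesssim1$. Fix a smooth $\psi\colon\mathbb R^d\to[0,1]$ with $\psi(0)=1$ and $\psi(z)=0$ for $|z|\ge1$.

**Lemma A.3.** *Let $B_{6\rho}(x_0)$ and $B_{6\rho}(x_0')$ be fixed disjoint balls in $D$, and let $W:=B_\rho(x_0)\times B_\rho(x_0')$. For $(x,x')\in W$ and $t:=|x'-x|$, there is an admissible $g$ such that every accurate pair for $(g,t)$ satisfies*

$$|a-x|\le\varepsilon^{1/\sigma},\qquad|a'-x'|\le\varepsilon^{1/\sigma},\qquad t-\frac{\varepsilon}{2\rho}\le|a'-a|\le t.\tag{3}$$

*Proof.* Let $b$ be smooth and nonincreasing, with $b(r)=10\rho^2-r^2$ on $[0,3\rho]$ and $b=0$ on $[4\rho,\infty)$. Set $u:=(x'-x)/t$, $p:=x-\rho u$, $p':=x'+\rho u$ and

$$g_0(z):=b(|z-p'|)-b(|z-p|).$$

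Then $g_0(x')-g_0(x)=18\rho^2$. Let $|a'-a|\le t$. If $|a-p|>3\rho$ or $|a'-p'|>3\rho$, then $g_0(a')-g_0(a)\le11\rho^2$. Otherwise, expanding the squares gives

$$18\rho^2-\big(g_0(a')-g_0(a)\big)=|a-x|^2+|a'-x'|^2+2\rho\big(t-u\cdot(a'-a)\big).$$

All three terms are nonnegative. Hence $(x,x')$ is a maximizing pair, and $g:=g_0$ works for $s\ge2$.

For $s<2$, put $\delta:=\varepsilon^{1/s}$ and $g:=g_0+g_1$, where

$$g_1(z):=\varepsilon\psi\big((z-x')/\delta\big)-\varepsilon\psi\big((z-x)/\delta\big).$$

The pair $(x,x')$ also maximizes the increment of $g_1$, with value $2\varepsilon$. An accurate pair for $g$ is thus accurate for both $g_0$ and $g_1$. Accuracy for $g_0$ gives the length condition in (3), and accuracy for $g_1$ gives the other two. □

**Lemma A.4.** *Fix a ball $B_{3R}(z_0)\subset D$ and let $\delta:=\varepsilon^{1/s}$. Let $B_{3\delta}(z)\subset B_R(z_0)$, $|u|=1$ and $\delta\le t\le2\delta$. Then, there is an admissible $g$ such that every accurate pair for $(g,t)$ satisfies*

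$$a,a'\in B_{3\delta}(z),\qquad t-\varepsilon<u\cdot(a'-a)\le|a'-a|\le t.\tag{4}$$

*Proof.* Let $\chi$ be smooth with $|\chi'|\le1$, $\chi(r)=r$ on $[0,R]$ and $\chi=0$ on $[3R,\infty)$. The derivative of $\Psi(\zeta):=\chi(|\zeta|)\zeta/|\zeta|$ has singular values among $|\chi'(r)|$ and $|\chi(r)|/r$, where $r=|\zeta|$. So $\Psi$ is $1$-Lipschitz. Set

$$g(\zeta):=u\cdot\Psi(\zeta-z_0)+\varepsilon\psi\big((\zeta-z)/\delta\big).$$

Then $\omega(g,t)\ge g(z)-g(z-tu)=t+\varepsilon$, so an accurate pair has increment greater than $t$. This forces $a'\in B_\delta(z)$, and thus $a\in B_{3\delta}(z)$. On that ball the first summand of $g$ is affine with gradient $u$, whence $t<u\cdot(a'-a)+\varepsilon$. □

**Proof of Theorem 2.4(a) and of the lower bounds in Theorem 2.2.**

*Proof.* In both lemmas, $\omega(g,t)>\varepsilon$. An error below $\varepsilon$ thus requires an accurate pair within one batch. We draw the parameters of $g$ at random, independently of the sites and the shuffle.

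First, draw $(x,x')$ uniformly from $W$. For a fixed pair $(a,a')$, condition (3) confines $x$ to a ball of radius $\varepsilon^{1/\sigma}$. Given $x$, it confines $x'$ to the intersection of such a ball with a shell of radius $\sim1$ and thickness $\mathcal O(\varepsilon)$. Thus (3) has probability $\mathcal O(\varepsilon^{1+(2d-1)/\sigma})$. At most $NC$ ordered pairs share a batch, so

$$\mathbb P\big(\omega(g,t)-\widehat\omega_N(g,t)<\varepsilon\big)\lesssim NC\varepsilon^{2/\mu}.\tag{5}$$

Second, let $\delta=\varepsilon^{1/s}$. The ball $B_R(z_0)$ contains $\gtrsim\delta^{-d}$ disjoint balls of radius $3\delta$. One of them, $B_{3\delta}(z)$, contains $\mathcal O(N\delta^d)$ of the fixed sites, or has probability $\mathcal O(\delta^d)$ in the case of random sites. Two given indices share a batch with probability at most $C/N$. In both cases, the expected number of ordered pairs in this ball that share a batch is $\mathcal O(NC\delta^{2d})$.

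Draw $t$ uniformly from $[\delta,2\delta]$ and, independently, $u$ uniformly from the unit sphere. For a fixed pair, (4) confines $t$ to an interval of length $\varepsilon$ and $u$ to a cap of angular radius $\mathcal O(\sqrt{\varepsilon/\delta})$. Hence

$$\mathbb P\big(\omega(g,t)-\widehat\omega_N(g,t)<\varepsilon\big)\lesssim NC\delta^{2d}(\varepsilon/\delta)^{(d+1)/2}=NC\varepsilon^{2/\lambda}.\tag{6}$$

For $\varepsilon=c(NC)^{-\kappa/2}$ with small $c$, the probability in (5) or in (6) is at most $1/2$. By Fubini's theorem, the same holds for one fixed choice of the parameters. Dividing $g$ by a constant proves Theorem 2.4(a).

For fixed sites and $C=N$, the error is deterministic, and we obtain $\mathcal E_s(N,(0,T_D])\gtrsim N^{-\kappa}$. For the range $[t_0,T_D]$, choose the balls in Lemma A.3 with $|x_0-x_0'|\ge t_0+2\rho$ and use (5) with $\varepsilon=cN^{-\mu}$. □

### A.3 The lower bound at a single scale

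Let $d\ge2$, and let $\nu$ be the surface measure on the sphere $\{|v|=t_0\}$. We use two standard facts [Mattila, 2015, Chapter 3]. First, $|\widehat\nu(\xi)|\lesssim|\xi|^{-(d-1)/2}$. Second, for $0<\gamma<d$ and bounded, compactly supported $\varphi\ge0$,

$$\iint\frac{\varphi(z)\varphi(z')}{|z-z'|^{\gamma}}\,dz\,dz'=c_{d,\gamma}\int|\widehat\varphi(\xi)|^2|\xi|^{\gamma-d}\,d\xi.$$

With Plancherel's theorem and $\gamma=(d+1)/2$, they give Falconer's estimate in the form

$$J(\varphi):=\iint\varphi(z)\varphi(z+v)\,dz\,d\nu(v)\lesssim\iint\frac{\varphi(z)\varphi(z')}{|z-z'|^{(d+1)/2}}\,dz\,dz'.\tag{7}$$

Let $\eta\le\delta\le1$ be powers of two. A *cell* is a half-open dyadic cube of side $\delta$. An ordered pair of cells $(Q,Q')$ is *linked* if there are sites $a\in Q$ and $a'\in Q'$ with $\big||a'-a|-t_0\big|\le\eta$.

**Lemma A.5.** *If $X\subset[0,1]^d$ has at most $n\delta^d$ points in each cell, then the number of linked pairs is $\mathcal O\big(n^2\eta+n\eta^{-(d-1)/2}\big)$.*

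*Proof.* We remove clustering by a minimal cover, as is customary for Hausdorff content. For each cell $Q$, cover $X\cap Q$ by dyadic subcubes of side at least $\eta$, such that the sum of their sides is minimal. Let $\mathcal R$ be the resulting family of disjoint cubes. Give a cube $R\in\mathcal R$ of side $r_R$ the weight $r_R/\eta$.

By minimality, the total weight inside a dyadic cube of side $r\in[\eta,\delta]$ is at most $r/\eta$. Comparison with the cover by cubes of side $\eta$ shows that the weight inside a cell is at most $n\delta^d$. Hence the cubes contained in a ball of radius $\varrho\ge\eta$ have total weight $\mathcal O(\varrho/\eta+n\varrho^d)$.

Let $R^*$ be the ball of radius $(\sqrt d+3)r_R$ concentric with $R$, and set

$$\varphi:=\eta^{-1}\sum_{R\in\mathcal R}r_R^{1-d}\,\mathbb 1_{R^*}.$$

Then $\int\varphi\lesssim n$. We claim that, for every $z$,

$$\int_{B_\varrho(z)}\varphi\lesssim\begin{cases}(\varrho/\eta)^d,&\varrho<\eta,\\ \varrho/\eta+n\varrho^d,&\varrho\ge\eta.\end{cases}\tag{8}$$

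Indeed, the contributing cubes with $r_R\le\varrho$ lie in a ball of radius $\mathcal O(\varrho)$, so the weight bound applies to them. For each dyadic $r>\varrho$ with $r\ge\eta$, only $\mathcal O(1)$ cubes of side $r$ contribute, each by $\mathcal O(\varrho^dr^{1-d}/\eta)$. As $d\ge2$, these terms sum geometrically, and (8) follows.

Since $1<(d+1)/2<d$, summing (8) over dyadic radii $\varrho\lesssim1$ yields

$$\int\frac{\varphi(z')}{|z-z'|^{(d+1)/2}}\,dz'\lesssim\eta^{-(d+1)/2}+n\qquad\text{for }z\in\operatorname{supp}\varphi.$$

By (7), we obtain $J(\varphi)\lesssim n^2+n\eta^{-(d+1)/2}$.

It remains to show that each linked pair contributes $\gtrsim1/\eta$ to $J(\varphi)$. Let its sites $a,a'$ lie in $R,R'\in\mathcal R$, with sides $r,r'$. By the symmetry of $\nu$, we may assume $r\le r'$. For $z\in B_r(a)\subset R^*$, the sphere of radius $t_0$ about $z$ passes within $r+\eta\le2r'$ of $a'$. It therefore meets $B_{3r'}(a')\subset(R')^*$ in surface measure $\gtrsim(r')^{d-1}$. The term of $(R,R')$ in $J(\varphi)$ is thus at least of order

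$$\eta^{-2}\,r^{1-d}(r')^{1-d}\cdot r^d(r')^{d-1}=r\eta^{-2}\ge\eta^{-1}.$$

Distinct linked pairs give distinct terms, which proves the assertion. □

**Proof of the lower bound in Theorem 2.3.**

*Proof.* Choose the balls in Lemma A.3 with $|x_0-x_0'|=t_0$. Suppose that $X_N\subset D$ has worst-case error below $c\varepsilon$ at $t_0$, where $c>0$ is such that $cg\in\mathcal F_s$ for all functions $g$ of that lemma. Then, for every $(x,x')\in W$ with $|x'-x|=t_0$, some pair of sites satisfies (3). It suffices to deduce $N\gtrsim\varepsilon^{-1/\mu'}$.

Let $\delta$ and then $\eta$ be the smallest powers of two with

$$\delta\ge\varepsilon^{1/\sigma},\qquad\eta\ge\max\big\{\varepsilon/(2\rho),\,\delta^{2-1/d}\big\}.$$

Then $\eta\sim\delta^{\min\{s,2-1/d\}}$. In particular, $\eta\le\delta$ for small $\varepsilon$.

The set of $(x,v)$ with $|v|=t_0$ and $(x,x+v)\in W$ has measure $\sim1$ with respect to $dx\,d\nu(v)$. By (3), for each such $(x,v)$ there is a linked pair of cells within distance $\delta$ of $x$ and $x+v$, respectively. One pair of cells accounts for measure $\mathcal O(\delta^{2d-1})$. Hence there are $\gtrsim\delta^{1-2d}$ linked pairs.

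Each cell belongs to $\mathcal O(\delta^{1-d})$ linked pairs, and at most $\delta^{-d}/K$ cells contain more than $KN\delta^d$ sites. For a large constant $K$, at least half of the linked pairs therefore survive the deletion of all sites in these cells. Lemma A.5 with $n=KN$ gives

$$\delta^{1-2d}\lesssim N^2\eta+N\eta^{-(d-1)/2},$$

and thus

$$N\gtrsim\min\big\{\delta^{1/2-d}\eta^{-1/2},\ \delta^{1-2d}\eta^{(d-1)/2}\big\}.$$

Since $\eta^d\ge\delta^{2d-1}$, the minimum is the first term. It has order $\varepsilon^{-1/\mu'}$, as required. □
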